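# Confounding in Incomplete Matrix Regression: A Sharp Threshold and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incomplete Matrix Regression (IMR) fits a partially observed matrix by Lasso-penalized covariate effects plus a latent matrix penalized by a weighted nuclear norm. The covariate effects themselves form a low-rank matrix, so either component can absorb them. We ask how strongly the covariates may be correlated with the latent factors before the estimator confuses the two. The answer is given by an index that involves neither the noise level nor the sampling rate. When the index is below one, the coefficients are estimated at the oracle rate. When it is above one, no data set and no tuning bring the estimator close to the truth. For one covariate and Gaussian loadings, the boundary is the Donoho–Tanner curve, with the undersampling ratio replaced by the fraction of the covariate's variance that the latent factors leave unexplained. Finally, we show that similarity matrices built from the covariates remove the obstruction while keeping the problem convex.

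## 1 Introduction

Ratings, traffic counts, and gene expression levels are often modeled as covariate effects plus a few latent factors. The covariates are included largely so that their coefficients can be interpreted. They are rarely unrelated to the factors, however. A user's age, for example, may affect the ratings of certain movies directly and also be correlated with general taste.

The IMR estimator of Fouda, Labbe, and Oualkacha (2026) imposes no orthogonality between the two parts and lets its penalties divide the signal. It is natural to ask when this division is right. Suppose that one covariate affects a fraction $\rho$ of the columns and has multiple correlation $\theta$ with the latent factors, whose loadings are Gaussian. We show that the division is right when

$$1-\theta^2>\delta(\rho),\tag{1}$$

and wrong for every tuning when the inequality is reversed. Here $\delta(\rho)$ is the number of Gaussian measurements per coordinate that $\ell_1$ minimization needs to recover a vector with a fraction $\rho$ of nonzero entries. If a quarter of the columns are affected, the critical correlation is about $0.65$, even for a complete and noiseless matrix.

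This article makes three contributions. First, for the model with covariates and similarity matrices on both sides, we define an index that separates oracle-rate estimation from inconsistency. Second, we evaluate the index for Gaussian factors and obtain (1). Third, we give similarity matrices that restore the oracle rate for all $\theta<1$ and $\rho<1$, by an argument that does not use Gaussianity.

Section 2 states the results and relates them to earlier work. Section 3 discusses their limits. The Appendices contain all proofs.

## 2 Main Results and Related Work

**Notation.** We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. The norms $\|\cdot\|_0$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ and the product $\circ$ are entry-wise. $\operatorname{MAE}(N)$ and $\operatorname{MSE}(N)$ are the mean absolute and mean squared entries of $N$. The projection onto the column space of $N$ is $P_N$, and $P_N^\perp=I-P_N$. The positive constants $c$ and $C$, and those hidden in $\lesssim$ and $\asymp$, do not depend on $n$. The symbol $\ell$ denotes a fixed power of $\log n$. All of these may change from line to line.

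### 2.1 The Model

We study the intercept-free model

$$Y=\Omega\circ(\Theta^*+\epsilon),\qquad \Theta^*=X\beta^*+\Gamma^*Z+M^*.$$

Here $\Omega\in\{0,1\}^{n\times m}$ marks the observed entries, $X\in\mathbb R^{n\times p}$ and $Z\in\mathbb R^{q\times m}$ are covariates, and $M^*$ has rank $r$. The integers $p,r\ge1$ and $q\ge0$ are fixed, and $m\asymp n\to\infty$. When $q=0$, everything involving the column covariates is omitted.

Given positive definite similarity matrices $S_r$ and $S_c$, the estimator $(\widehat\beta,\widehat\Gamma,\widehat M)$ is any minimizer of

$$\tfrac12\|\Omega\circ(Y-X\beta-\Gamma Z-M)\|_F^2+\lambda_m\|S_r^{1/2}MS_c^{1/2}\|_*+\lambda_\beta\|\beta\|_1+\lambda_\Gamma\|\Gamma\|_1.\tag{2}$$

This is the convex form of IMR (Fouda et al., 2026, Appendix D). We take $\lambda_m>0$ and parameterize the other penalties by $t=(t_\beta,t_\Gamma)\in[0,\infty)^2$:

$$\lambda_\beta=t_\beta\lambda_m\sqrt{n/m},\qquad \lambda_\Gamma=t_\Gamma\lambda_m\sqrt{m/n}.$$

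Writing $\Delta\beta=\widehat\beta-\beta^*$, and similarly for the other matrices, we measure the error by

$$\mathcal E=\operatorname{MAE}(\Delta\beta)+\operatorname{MAE}(\Delta\Gamma)+\operatorname{MSE}(\Delta M).$$

The singular value decomposition of $S_r^{1/2}M^*S_c^{1/2}$ gives a factorization

$$M^*=ADB^\top,\qquad A^\top S_rA=nI_r,\qquad B^\top S_cB=mI_r,$$

with $D$ symmetric positive definite. It is unique up to a common orthogonal transformation of $A$ and $B$. We put $F=[A,X]$ and $J=[B,Z^\top]$.

### 2.2 Related Work

The bound on $\operatorname{MSE}(\Delta\beta)$ in Theorem 1 of Fouda et al. (2026) contains a term proportional to the fraction of nonzero coefficients. It therefore does not give consistency when that fraction is fixed. Part (iii) of their theorem, which bounds $\operatorname{MSE}(\Delta M)$, needs an additional separation condition. Indeed, for $p=1$ its assumptions admit both $(\beta^*,M^*)=(\mathbf 1_m^\top,X\mathbf 1_m^\top)$ and $(0,2X\mathbf 1_m^\top)$, and these generate the same data. Robin et al. (2020) obtain a similar coefficient bound, assuming that the latent matrix is orthogonal to the active effects. Mao et al. (2019) and Agarwal et al. (2026) also identify the components through orthogonality.

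For complete and noiseless data, Mardani et al. (2013) and Rambhatla et al. (2020) give sufficient conditions under which $\ell_1$ and nuclear-norm minimization separates $X\beta^*$ from $M^*$. The latter work is the closest to ours. It allows at most $m/(2r)$ nonzero coefficients, restricts the correlation between $X$ and $A$, and provides no converse. McCoy and Tropp (2014) and Amelunxen et al. (2014) derive sharp demixing thresholds for structures in random relative orientation, a model that does not describe the correlation studied here.

In the literature on hidden confounding, Jumentier et al. (2022) use Lasso and nuclear-norm penalties for association studies. Wang et al. (2017) prove oracle efficiency of a two-step method for complete data when $\sqrt n\|\beta^*\|_1/m\to0$. Ouyang et al. (2026) treat generalized models in which the number of affected columns grows sublinearly. We allow a constant fraction of nonzero coefficients and a vanishing fraction of observed entries, and we prove a matching converse.

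### 2.3 A Criterion for Consistency

The covariates and parameters are deterministic sequences indexed by $n$.

**Assumption 1.** The eigenvalues of $S_r$, $S_c$, $D$, $F^\top F/n$, and $J^\top J/m$ lie in $[c,C]$. The entries of $F$, $J$, $S_rF$, and $S_cJ$ are at most $\ell$ in absolute value.

**Assumption 2.** The following conditions hold for $(\beta^*,J,m)$, and likewise for $(\Gamma^{*\top},F,n)$.

- (a) At least $cm$ entries of $\beta^*$ are nonzero, and every nonzero entry has absolute value at least $c$.
- (b) For every row $k$ and every vector $v$, $\;m^{-1}\sum_{j:\beta^*_{kj}=0}|(Jv)_j|\ge c\|v\|_2$.
- (c) $\operatorname{sign}(\beta^*)J/m\to0$.

**Assumption 3.** All entries of $\epsilon$ and $\Omega$ are independent. The errors are centered and $\sigma$-sub-Gaussian, with $0<\sigma\le C$. The observation probabilities satisfy $\pi\le\pi_{ij}\le C\pi$, where $\pi\ge n^{-1+\alpha}$ for some fixed $\alpha\in(0,1]$.

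Assumption 2(b) says that the unaffected columns carry information about every direction of $J$. Assumption 2(c) says that the signs of the direct effects are uncorrelated with $J$. Neither limits the correlation between $X$ and $A$.

**Definition.** A pair $G\in\mathbb R^{p\times m}$, $H\in\mathbb R^{n\times q}$ is a *certificate at $t$ with level $L\ge0$ and margin $\mu\ge0$* if the following hold.

- **(C1)** $G_{kj}=t_\beta\operatorname{sign}(\beta^*_{kj})$ on the support of $\beta^*$, and $|G_{kj}|\le t_\beta-\mu$ elsewhere. The same holds for $H$, $t_\Gamma$, and $\Gamma^*$.
- **(C2)** $GB/m=X^\top S_rA/n$, $\;H^\top A/n=ZS_cB/m$, and $GZ^\top/m=X^\top H/n$.
- **(C3)** $GS_c^{-1}G^\top/m\preceq L\,X^\top S_rX/n$ and $H^\top S_r^{-1}H/n\preceq L\,ZS_cZ^\top/m$.

The *confounding index* $\Lambda_n$ is the infimum of the levels of all certificates, over all $t$, with margin zero.

The index depends on the coefficients only through their signs. It does not involve $D$, $\sigma$, or the sampling probabilities.

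**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) Suppose that $\limsup\Lambda_n<1$ and that Assumption 3 holds. Set $\lambda_m=C_0\sigma\sqrt{n\pi}$ for a sufficiently large constant $C_0$. There are deterministic $t_\beta,t_\Gamma\asymp1$ such that, with probability tending to one, every minimizer of (2) satisfies*

$$\mathcal E\lesssim\frac{\sigma}{\sqrt{n\pi}},\qquad \operatorname{MSE}(\Delta\beta)+\operatorname{MSE}(\Delta\Gamma)+\operatorname{MSE}(\Delta M)\lesssim\frac{\sigma^2}{n\pi^2}.\tag{3}$$

*(ii) Suppose that $\liminf\Lambda_n>1$. There is $c_0>0$ such that, for all large $n$, every minimizer of (2) satisfies $\mathcal E\ge c_0$. This holds for every $Y$, every $\Omega$, and all tuning parameters.*

**Remark 1.**

- Each coefficient enters about $n\pi$ observations. The mean absolute error in (3) therefore has the order attained by least squares when all other parameters are known. For square matrices, $n^{1+\alpha}$ observed entries suffice.
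- Part (ii) covers cross-validation and every other data-driven tuning. If such a tuning predicts consistently, so that $\operatorname{MSE}(\Delta\Theta)\to0$, then $\operatorname{MSE}(\Delta\beta)+\operatorname{MSE}(\Delta\Gamma)$ stays bounded away from zero.
- The tuning in Theorem 1 of Fouda et al. (2026) has $t_\beta\gtrsim\sqrt{n/\log n}$. By inequality (14) below, a minimizer of (2) then has only $O(\log n)$ nonzero entries in $\widehat\beta$.

### 2.4 The Threshold for Gaussian Factors

Let $\xi\sim N(0,1)$. For $\rho\in(0,1)$, define $\kappa=\kappa(\rho)>0$ and $\mathcal I(\rho)$ by

$$(1-\rho)\,\mathbb E(|\xi|-\kappa)_+=\rho\kappa,\qquad \mathcal I(\rho)=(1-\rho)\,\mathbb P(|\xi|\le\kappa).\tag{4}$$

The quantity $\mathcal I(\rho)$ is the least Fisher information of a $\rho$-contaminated normal law (Huber, 1964). It equals $1-\delta(\rho)$, where

$$\delta(\rho)=\min_{k\ge0}\left\{\rho(1+k^2)+(1-\rho)\,\mathbb E(|\xi|-k)_+^2\right\}$$

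is the threshold of Donoho and Tanner (2009), in the form given by Amelunxen et al. (2014). The correspondence between Huber's problem and the Lasso is known (Donoho and Montanari, 2016).

| $\rho$ | 0.01 | 0.05 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|---|
| $\mathcal I(\rho)$ | 0.939 | 0.796 | 0.671 | 0.417 | 0.169 |
| Critical correlation $\sqrt{\mathcal I(\rho)}$ | 0.97 | 0.89 | 0.82 | 0.65 | 0.41 |

Let $\nu_\rho$ put mass $1-\rho$ at zero and $\rho/2$ at each of $\pm1$. We write $B_j$, $Z_j$, and $\beta^*_j$ for the vectors attached to column $j$, and $A_i$, $X_i$, and $\Gamma_i^*$ for those attached to row $i$. Below, empirical distributions converge weakly and in their second moments.

**Setting 1 (row covariates and a general $S_r$).** Here $q=0$, $S_c=I$, $X^\top S_rX/n\to I_p$, and $X^\top S_rA/n\to\Psi_x$. The empirical distribution of $(B_j,\operatorname{sign}\beta^*_j)$ converges to that of an independent pair $b\sim N(0,I_r)$, $s\sim\nu_{\rho_\beta}^{\otimes p}$.

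**Setting 2 (row and column covariates).** Here $S_r=I$ and $S_c=I$. The empirical distribution of $(B_j,Z_j,\operatorname{sign}\beta^*_j)$ converges to that of $(b,z,s)$, where $b\sim N(0,I_r)$, $\mathbb Ezz^\top=I_q$, $\mathbb E[z\mid b]=\Psi_zb$, and $s\sim\nu_{\rho_\beta}^{\otimes p}$ is independent of $(b,z)$. The analogous condition holds for $(A_i,X_i,\operatorname{sign}\Gamma^*_i)$, with $\Psi_x$ and $\rho_\Gamma$.

These distributional conditions hold almost surely for independent draws from the limiting laws. Let $\theta_x=\|\Psi_x\|_{\rm op}$ be the largest canonical correlation between the row covariates and the factors. Let $\underline\theta_x$ be the largest Euclidean norm of a row of $\Psi_x$. Define $\theta_z$ and $\underline\theta_z$ in the same way.

**Theorem 2.** *Let Assumptions 1 and 2 hold. In either setting,*

$$\max\left\{\frac{\underline\theta_x^2}{\mathcal I(\rho_\beta)},\frac{\underline\theta_z^2}{\mathcal I(\rho_\Gamma)}\right\}\le\liminf\Lambda_n\le\limsup\Lambda_n\le\max\left\{\frac{\theta_x^2}{\mathcal I(\rho_\beta)},\frac{\theta_z^2}{\mathcal I(\rho_\Gamma)}\right\}.$$

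*If the right side is below one, Theorem 1(i) holds with*

$$t_\beta=\kappa(\rho_\beta)/\sqrt{\mathcal I(\rho_\beta)},\qquad t_\Gamma=\kappa(\rho_\Gamma)/\sqrt{\mathcal I(\rho_\Gamma)}.$$

**Remark 2.**

- The two bounds coincide when $p,q\le1$, and more generally when each of $\Psi_x$ and $\Psi_z$ has orthogonal rows. With Theorem 1, this proves (1).
- The threshold does not depend on the rank, and the tuning ratios do not depend on the unknown correlations.
- Correlation is measured in the inner product defined by $S_r$, so a spatial or temporal kernel can create confounding. Let $p=r=1$, and let $X$ and $A$ be proportional to the sum and the difference of two orthonormal eigenvectors of $S_r$ with eigenvalues $s_1$ and $s_2$. Then $X^\top A=0$, but $\theta_x=|s_1-s_2|/(s_1+s_2)$.

### 2.5 Similarity Matrices Built from the Covariates

The dependence on $S_r$ can also be used to reduce confounding. For $\eta\in(0,1]$, let

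$$S_r=I-(1-\eta^2)P_X,\qquad S_c=I-(1-\eta^2)P_{Z^\top}.\tag{5}$$

The inverse of each matrix is the identity plus a linear kernel of the covariates. Weights of this form were used by Eftekhari et al. (2018) to encode prior subspace information in matrix completion.

**Theorem 3.** *Let Assumptions 1–3 hold for identity similarity matrices. There is $\eta_0>0$, depending only on $p,q,r$ and the constants in Assumptions 1 and 2, with the following property. For every fixed $\eta\in(0,\eta_0)$, the estimator with similarity matrices (5) satisfies the conclusion of Theorem 1(i) with $t_\beta=t_\Gamma=\eta^{3/2}$.*

**Remark 3.** In Setting 1 with $p=1$, the admissible range of $\eta$ is explicit. Let $\theta$ be the ordinary multiple correlation. The matrix $S_r^{1/2}$ multiplies components along $X$ by $\eta$, and hence multiplies $\theta^2/(1-\theta^2)$ by $\eta^2$. Since rescaling $X$ does not change $\Lambda_n$, the condition for consistency becomes

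$$\eta^2\,\frac{\theta^2}{1-\theta^2}<\frac{\mathcal I(\rho_\beta)}{1-\mathcal I(\rho_\beta)}.$$

For $\rho_\beta=0.25$ and $\theta=0.8$, the unweighted estimator is inconsistent for every tuning, whereas $\eta=0.6$ permits the oracle rate.

## 3 Discussion

Whether the IMR coefficients can be read as direct effects is decided by the confounding index. Observing more entries does not change that index, but changing the similarity matrices does.

Several cases are not covered. We do not treat the boundary $\Lambda_n\to1$ or growing $p$, $q$, and $r$. We do not claim that the dependence on $\pi$ in the second bound of (3) is optimal, and the constants in Theorem 3 depend on $\eta$.

The proof of Theorem 1(i) only compares the objective at the estimate with its value at the truth. It therefore also applies to global minimizers under rank or entry-wise constraints that the truth satisfies. Theorem 1(ii) uses the optimality conditions of (2) and makes no claim when such constraints are binding.

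## Appendix A. Proof of Theorem 1

The matrices $U=S_r^{1/2}A/\sqrt n$ and $V=S_c^{1/2}B/\sqrt m$ have orthonormal columns. Put

$$\bar X=\frac{S_r^{1/2}X}{\sqrt n},\quad \bar Z=\frac{S_c^{1/2}Z^\top}{\sqrt m},\quad \bar G=\frac{S_c^{-1/2}G^\top}{\sqrt m},\quad \bar H=\frac{S_r^{-1/2}H}{\sqrt n},\quad \bar M=S_r^{1/2}\widehat MS_c^{1/2}.$$

Conditions (C2) and (C3) become

$$\begin{gathered}\bar G^\top V=\bar X^\top U,\qquad \bar H^\top U=\bar Z^\top V,\qquad \bar G^\top\bar Z=\bar X^\top\bar H,\\ \bar G^\top\bar G\preceq L\bar X^\top\bar X,\qquad \bar H^\top\bar H\preceq L\bar Z^\top\bar Z.\end{gathered}\tag{6}$$

For $W=S_r^{1/2}\bar WS_c^{1/2}$, the identities

$$X^\top W=\sqrt{n/m}\,G,\qquad WZ^\top=\sqrt{m/n}\,H\tag{7}$$

are equivalent to $\bar W^\top\bar X=\bar G$ and $\bar W\bar Z=\bar H$.

Certificates of bounded level have bounded $t$. This follows from Assumption 2(a) and $t_\beta^2\|\beta^*\|_0\le\|G\|_F^2\lesssim m$, and likewise for $t_\Gamma$.

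An *approximate certificate* is a sequence with bounded $t$ that satisfies (C1) exactly and (C2)–(C3) up to additive terms of order $o(1)$. A family of $n\times m$ matrices is *flat* if its ranks and Frobenius norms are uniformly bounded and its entries are at most $\ell/n$ in absolute value. Let $T$ be the space of matrices of the form $FN_1+N_2J^\top$, and let $\mathcal P_T$ be the orthogonal projection onto it. Thus $\mathcal P_T^\perp N=P_F^\perp NP_J^\perp$.

We use three lemmas, which are proved in Appendix C.

**Lemma 1.** *Consider an approximate certificate at $t$ with level $L$, and fix $L'>L$.*

*(a) If it has a fixed margin $\mu>0$, then for large $n$ there is a certificate at $t$ with level $L'$ and margin $\mu/2$.*

*(b) For every sufficiently small fixed $\mu>0$ and large $n$, there is a certificate at $(t_\beta+\mu,t_\Gamma+\mu)$ with level $L'$ and margin $\mu/2$.*

**Lemma 2.** *Consider certificates with fixed level $L<1$, and fix $\gamma\in(\sqrt L,1)$. There is $Q$ with $U^\top Q=0$, $QV=0$, and $\|Q\|_{\rm op}\le\gamma$ such that $W=S_r^{1/2}(UV^\top+Q)S_c^{1/2}$ is flat and satisfies (7).*

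**Lemma 3.** *Under Assumptions 1 and 3, the following hold with probability tending to one. Uniformly over $N$ in any flat family and over all matrices $\Delta$,*

$$|\langle N,\Delta\rangle|\lesssim\pi^{-1/2}\|\Omega\circ\Delta\|_F+n^{-\alpha/3}\|\mathcal P_T^\perp\Delta\|_*,\tag{8}$$

$$\|\Delta\|_F\lesssim\pi^{-1/2}\left(\|\Omega\circ\Delta\|_F+\|\mathcal P_T^\perp\Delta\|_*\right).\tag{9}$$

*Moreover, $\|\Omega\circ\epsilon\|_{\rm op}\lesssim\sigma\sqrt{n\pi}$, and $\mathcal P_T(\Omega\circ\epsilon)/(\sigma\sqrt{n\pi})$ is flat.*

### A.1 Upper Bounds

By Lemma 1(b), part (i) follows from the next proposition. Its proof starts from a Bregman divergence, as in Burger and Osher (2004).

**Proposition 1.** *Let Assumptions 1–3 hold. Suppose that for large $n$ there is a certificate at $t$ with fixed level $L<1$ and fixed margin $\mu>0$. Then the conclusion of Theorem 1(i) holds for this $t$.*

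*Proof.* Take $W$ from Lemma 2 and work on the event of Lemma 3. Write $\Delta=\Delta\Theta$ and $\zeta=\sigma/\sqrt{n\pi}$.

**The basic inequality.** By (7) and (C1), the total penalty at the truth is $\lambda_m\langle W,\Theta^*\rangle$. The penalty at the estimate is $\lambda_m(\langle W,\widehat\Theta\rangle+\mathcal D)$, where

$$\mathcal D=\|\bar M\|_*-\langle UV^\top+Q,\bar M\rangle+\sqrt{\tfrac nm}\left(t_\beta\|\widehat\beta\|_1-\langle G,\widehat\beta\rangle\right)+\sqrt{\tfrac mn}\left(t_\Gamma\|\widehat\Gamma\|_1-\langle H,\widehat\Gamma\rangle\right).$$

For unit vectors $u$ and $v$, the arithmetic–geometric mean inequality gives

$$u^\top(UV^\top+Q)v\le1-\tfrac{1-\gamma}2\left(\|P_U^\perp u\|_2^2+\|P_V^\perp v\|_2^2\right).$$

Let $\bar M=\sum_ls_lu_lv_l^\top$ be a singular value decomposition. Let the subscript "off" denote restriction to the entries whose true value is zero. The last display and the margin give

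$$\mathcal D\gtrsim\sum_ls_l\left(\|P_U^\perp u_l\|_2^2+\|P_V^\perp v_l\|_2^2\right)+\|\Delta\beta_{\rm off}\|_1+\|\Delta\Gamma_{\rm off}\|_1.\tag{10}$$

Put $M_\perp=S_r^{-1/2}P_U^\perp\bar MP_V^\perp S_c^{-1/2}$. Then $\|M_\perp\|_*\lesssim\mathcal D$ by (10), and for some matrices $N_1$ and $N_2$,

$$\Delta=X\Delta\beta+\Delta\Gamma Z+AN_1+N_2B^\top+M_\perp.\tag{11}$$

In particular, $\|\mathcal P_T^\perp\Delta\|_*\lesssim\mathcal D$. Comparing (2) at the estimate and at the truth yields

$$\tfrac12\|\Omega\circ\Delta\|_F^2+\lambda_m\mathcal D\le\langle\mathcal P_T(\Omega\circ\epsilon),\Delta\rangle+\langle\Omega\circ\epsilon,\mathcal P_T^\perp\Delta\rangle-\lambda_m\langle W,\Delta\rangle.$$

For $C_0\ge1$, Lemma 3 bounds the right side by

$$C\lambda_m\pi^{-1/2}\|\Omega\circ\Delta\|_F+C\left(\lambda_mn^{-\alpha/3}+\sigma\sqrt{n\pi}\right)\mathcal D,$$

with $C$ independent of $C_0$. For large $C_0$ and $n$, the second term is at most $\lambda_m\mathcal D/2$. Hence $\|\Omega\circ\Delta\|_F\lesssim\sigma\sqrt n$ and $\mathcal D\lesssim n\zeta$. By (8) and (9),

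$$|\langle N,\Delta\rangle|\lesssim n\zeta\quad\text{for flat }N,\qquad \|\Delta\|_F\lesssim n\zeta/\sqrt\pi.\tag{12}$$

**The coefficients.** Let $X^\dagger$ consist of the last $p$ columns of $F(F^\top F)^{-1}$. Then $X^{\dagger\top}X=I$, $X^{\dagger\top}A=0$, $\|X^\dagger\|_F\lesssim n^{-1/2}$, and $\|X^\dagger\|_\infty\le\ell/n$. By (11), there is a $p\times(r+q)$ matrix $\Phi$ such that

$$\Delta\beta+\Phi J^\top=X^{\dagger\top}(\Delta-M_\perp).\tag{13}$$

The matrices $X^\dagger s$ with $s\in\{\pm1\}^{p\times m}$ form a flat family, so (12) gives $\|X^{\dagger\top}\Delta\|_1\lesssim n\zeta$. Also $\|X^{\dagger\top}M_\perp\|_1\lesssim\|M_\perp\|_F\lesssim n\zeta$. Restricting (13) to the zeros of $\beta^*$ and using (10), we find

$$\|(\Phi J^\top)_{\rm off}\|_1\lesssim n\zeta.$$

Assumption 2(b) now gives $\|\Phi\|_F\lesssim\zeta$. Returning to (13), we obtain

$$\|\Delta\beta\|_1\lesssim n\zeta,\qquad \|\Delta\beta\|_F\lesssim\zeta\sqrt{n/\pi}.$$

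The transposed argument gives the same bounds for $\Delta\Gamma$. Since $\Delta M=\Delta-X\Delta\beta-\Delta\Gamma Z$, the second bound in (3) follows.

**The latent matrix.** Let $\bar\Delta=S_r^{1/2}\Delta MS_c^{1/2}$ and $y=\|\bar\Delta\|_F/n$. Each entry of $U^\top\bar\Delta V$ equals $\langle N,\Delta M\rangle$ for a flat $N$. By (12) and the $\ell_1$ bounds just proved, each entry is $O(\ell n\zeta)$. By (10),

$$\|P_U^\perp\bar\Delta\|_F^2+\|\bar\Delta P_V^\perp\|_F^2=\sum_ls_l^2\left(\|P_U^\perp u_l\|_2^2+\|P_V^\perp v_l\|_2^2\right)\lesssim\|\bar M\|_{\rm op}\,\mathcal D\lesssim n^2(1+y)\zeta.$$

Thus $y^2\lesssim\ell^2\zeta^2+(1+y)\zeta$. Since $\ell^2\zeta\to0$, we get $\operatorname{MSE}(\Delta M)\lesssim y^2\lesssim\zeta$. This completes the first bound in (3). ∎

### A.2 Inconsistency

If part (ii) fails, then along a subsequence there are data, tuning parameters, and minimizers with $\mathcal E\to0$. Put $W=\Omega\circ(Y-\widehat\Theta)/\lambda_m$, and define $G$ and $H$ by (7). The optimality conditions for (2) are

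$$\bar W\in\partial\|\bar M\|_*,\qquad G\in t_\beta\,\partial\|\widehat\beta\|_1,\qquad H\in t_\Gamma\,\partial\|\widehat\Gamma\|_1.$$

We have $\bar G=\bar W^\top\bar X$, $\bar H=\bar W\bar Z$, and $\|\bar W\|_{\rm op}\le1$. Hence the third equation in (6) holds, and both inequalities hold with $L=1$. In particular,

$$t_\beta^2\|\widehat\beta\|_0\le\|G\|_F^2\lesssim m.\tag{14}$$

Every subgradient of the nuclear norm satisfies $\bar W\bar M^\top=(\bar M\bar M^\top)^{1/2}$. Moreover, $\bar M/\sqrt{nm}=UDV^\top+o(1)$ in operator norm. Using $\|N_1^{1/2}-N_2^{1/2}\|_{\rm op}\le\|N_1-N_2\|_{\rm op}^{1/2}$ for positive semidefinite matrices, we obtain

$$\bar WVDU^\top=UDU^\top+o(1).$$

Therefore $\bar WV=U+o(1)$. By symmetry, $\bar W^\top U=V+o(1)$. The first two equations in (6) thus hold up to $o(1)$.

By Assumption 2(a) and $\operatorname{MAE}(\Delta\beta)\to0$, the signs of $\widehat\beta$ and $\beta^*$ agree on all but $o(m)$ entries of the true support. Hence $\|\widehat\beta\|_0\gtrsim m$, and (14) shows that $t_\beta$ is bounded. Reset $G_{kj}$ to $t_\beta\operatorname{sign}(\beta^*_{kj})$ on the exceptional entries. This changes $\bar G$ by $o(1)$ in Frobenius norm. Treat $H$ in the same way.

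The result is an approximate certificate with level one. By Lemma 1(b), $\limsup\Lambda_n\le1$ along the subsequence, which is a contradiction. ∎

## Appendix B. Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

We treat $G$, since the argument for $H$ is symmetric. Write $\rho=\rho_\beta$ and $\mathcal I=\mathcal I(\rho)$, and let $\psi(x)=\max\{-\kappa,\min\{x,\kappa\}\}$. For $s_0\sim\nu_\rho$ independent of $\xi$, put

$$w(\xi,s_0)=\kappa s_0+\mathbf 1\{s_0=0\}\,\psi(\xi).$$

Since $\xi\psi(\xi)=\psi(\xi)^2+\kappa(|\xi|-\kappa)_+$, equation (4) and Gaussian integration by parts give

$$\mathbb Ew^2=\rho\kappa^2+(1-\rho)\,\mathbb E\psi(\xi)^2=(1-\rho)\,\mathbb E[\xi\psi(\xi)]=\mathbb E[\xi w]=\mathcal I.\tag{15}$$

The first equation in (4) is the stationarity condition for the minimum defining $\delta(\rho)$. Hence $\delta(\rho)=\mathbb E(\xi-w)^2=1-\mathcal I$, as stated in Section 2.4.

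Write row $k$ of $\Psi_x$ as $\theta_kv_k^\top$, with $\theta_k\ge0$ and $\|v_k\|_2=1$.

**Lower bound.** Consider certificates of a fixed level $L$ along a subsequence. Fix $k$, and put $\xi_j=(Bv_k)_j$, $s_j=\operatorname{sign}\beta^*_{kj}$, and $w_j=w(\xi_j,s_j)$. By (C1),

$$G_{kj}(\xi_j-w_j)\le t_\beta\left[\mathbf 1\{s_j\ne0\}(s_j\xi_j-\kappa)+\mathbf 1\{s_j=0\}(|\xi_j|-\kappa)_+\right].$$

The average of the bracket tends to zero by (4), and $t_\beta$ is bounded. By (C2), the Cauchy–Schwarz inequality, (C3), and (15),

$$\theta_k=\frac1m\sum_jG_{kj}\xi_j+o(1)\le\frac1m\sum_jG_{kj}w_j+o(1)\le\sqrt{L\,\mathcal I}+o(1).$$

Thus $L\ge\theta_k^2/\mathcal I$ for every $k$.

**Upper bound.** Fix $t_\beta\ge\theta_x\kappa/\mathcal I$, and define

$$g_k(b,s)=t_\beta s_k+\mathbf 1\{s_k=0\}\,\theta_k\,\psi(v_k^\top b)/\mathcal I,\qquad G_{kj}=g_k(B_j,\operatorname{sign}\beta_j^*).$$

Condition (C1) holds with margin $t_\beta-\theta_x\kappa/\mathcal I$. By (15), $GB/m\to\mathbb E[gb^\top]=\Psi_x$. In Setting 2, conditioning on $(b,s)$ gives $GZ^\top/m\to\Psi_x\Psi_z^\top$. The symmetric construction gives $H^\top A/n\to\Psi_z$ and $X^\top H/n\to\Psi_x\Psi_z^\top$. Hence (C2) holds up to $o(1)$.

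To check (C3), let $\Upsilon_{kl}=\theta_k\theta_l\,\mathbb E[\psi(v_k^\top b)\psi(v_l^\top b)]$. Independence and symmetry of the signs give

$$GG^\top/m\to\rho t_\beta^2I+\mathcal I^{-2}\left\{(1-\rho)^2\Upsilon+\rho(1-\rho)\operatorname{diag}(\Upsilon)\right\}.$$

Let $a_d$ be the normalized Hermite coefficients of the odd function $\psi$, and let $\Pi=(v_k^\top v_l)_{k,l}$. Then

$$\Upsilon=\sum_{d\ge1}a_d^2\,(\Psi_x\Psi_x^\top)\circ\Pi^{\circ(d-1)}.$$

Each Hadamard power of $\Pi$ is positive semidefinite with unit diagonal. The Schur product theorem, applied to $\theta_x^2I-\Psi_x\Psi_x^\top$, therefore yields $\Upsilon\preceq\theta_x^2\,\mathbb E\psi(\xi)^2\,I$. The same bound holds for $\operatorname{diag}(\Upsilon)$. By (15), the first inequality in (C3) holds up to $o(1)$ with

$$L=\rho t_\beta^2+\theta_x^2(\mathcal I-\rho\kappa^2)/\mathcal I^2.$$

For $t_\beta=\theta_x\kappa/\mathcal I$, this equals $\theta_x^2/\mathcal I$, and Lemma 1(b) gives the upper bound. If $\theta_x^2<\mathcal I$ and $t_\beta=\kappa/\sqrt{\mathcal I}$, then $L<1$ and the margin is positive. Lemma 1(a) and Proposition 1 give the last claim. ∎

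### B.2 Proof of Theorem 3

Let $A$ and $B$ be the factors for identity similarity matrices. The factors for (5) have the form $A_\eta=AO_1$ and $B_\eta=BO_2$. Since

$$cI\preceq A^\top P_X^\perp A/n\preceq A^\top S_rA/n\preceq I,$$

the matrices $O_1$ and $O_1^{-1}$ are bounded uniformly in $\eta$. The same is true of $O_2$ and $O_2^{-1}$. Furthermore, $S_rF$ and $S_cJ$ equal $F$ and $J$ multiplied on the right by bounded matrices. Assumptions 1 and 2 therefore remain valid for each fixed $\eta$.

In the rest of this proof, constants do not depend on $\eta$. By property (16) in Appendix C, there is a matrix $E$ that vanishes on the support of $\beta^*$ and satisfies

$$EB_\eta/m=X^\top S_rA_\eta/n=\eta^2X^\top A_\eta/n,\qquad EZ^\top=0,\qquad\|E\|_\infty\le C\eta^2.$$

Put $G=E+\eta^{3/2}\operatorname{sign}(\beta^*)$, and construct $H$ symmetrically. For small $\eta$, (C1) holds with margin $\eta^{3/2}/2$. By Assumption 2(c), (C2) holds up to $o(1)$, and $GZ^\top/m\to0$. Consequently,

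$$GS_c^{-1}G^\top/m=GG^\top/m+o(1)\preceq C\eta^3I+o(1),\qquad X^\top S_rX/n\succeq c\eta^2I.$$

The same calculation applies to $H$. We have an approximate certificate with level $C\eta$, which is below one for small $\eta$. Lemma 1(a) and Proposition 1 complete the proof. ∎

## Appendix C. Proofs of Lemmas in Appendix A

### C.1 Proof of Lemma 1

Fix a row $k$. Consider the vectors $J^\top e/m$, where $\|e\|_\infty\le1$ and $e$ is supported on the zeros of row $k$ of $\beta^*$. They form a compact convex set whose support function is the left side of Assumption 2(b). This set therefore contains the centered ball of radius $c$. Hence, for every $p\times(r+q)$ matrix $\Phi$, there is $E$ with

$$E=0\text{ on the support of }\beta^*,\qquad EJ/m=\Phi,\qquad \|E\|_\infty\lesssim\|\Phi\|_F.\tag{16}$$

The analogous statement holds for $\Gamma^*$ and $F$.

For (a), add such a correction to $H$ to make the second equation in (C2) exact. Then correct $G$ to make the first and third equations exact. Both corrections are $o(1)$ entry-wise, so the margin remains at least $\mu/2$. The left sides of (C3) change by $o(1)$. This is absorbed by passing from $L$ to $L'$, because $X^\top S_rX/n\succeq cI$ and $ZS_cZ^\top/m\succeq cI$.

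For (b), add $\mu\operatorname{sign}(\beta^*)$ to $G$ and $\mu\operatorname{sign}(\Gamma^*)$ to $H$. This creates margin $\mu$ at the shifted value of $t$. It changes (C2) by $o(1)$, by Assumption 2(c), and the left sides of (C3) by $O(\mu)$. For small $\mu$ the level stays below $L'$, and part (a) applies. ∎

### C.2 Proof of Lemma 2

We use the extension theorem of Parrott (1978), in the explicit form of Davis, Kahan, and Weinberger (1982). If the first block row and first block column of

$$\begin{pmatrix}K&K_{12}\\K_{21}&K_{22}\end{pmatrix}$$

have operator norm below $\gamma$, then the choice $K_{22}=-K_{21}K^\top(\gamma^2I-KK^\top)^{-1}K_{12}$ gives the whole matrix operator norm at most $\gamma$.

By Assumption 1, $\Sigma_x=\bar X^\top P_U^\perp\bar X$ and $\Sigma_z=\bar Z^\top P_V^\perp\bar Z$ have eigenvalues in $[c,C]$. Define

$$X_1=P_U^\perp\bar X\Sigma_x^{-1/2},\quad G_1=P_V^\perp\bar G\Sigma_x^{-1/2},\quad Z_1=P_V^\perp\bar Z\Sigma_z^{-1/2},\quad H_1=P_U^\perp\bar H\Sigma_z^{-1/2}.$$

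The matrices $X_1$ and $Z_1$ have orthonormal columns. By (6) and $L<1$,

$$\bar G^\top P_V^\perp\bar G\preceq L\bar X^\top\bar X-\bar X^\top P_U\bar X\preceq L\Sigma_x.$$

Thus $\|G_1\|_{\rm op}\le\sqrt L$, and similarly $\|H_1\|_{\rm op}\le\sqrt L$. The three equations in (6) also give $G_1^\top Z_1=X_1^\top H_1$. Call this matrix $K$, and put $G_2=G_1-Z_1K^\top$ and $H_2=H_1-X_1K$, so that $Z_1^\top G_2=0$ and $X_1^\top H_2=0$. Define

$$Q=X_1KZ_1^\top+X_1G_2^\top+H_2Z_1^\top-H_2K^\top(\gamma^2I-KK^\top)^{-1}G_2^\top.$$

When $q=0$, this reads $Q=X_1G_1^\top$.

We have $U^\top Q=0$, $QV=0$, $X_1^\top Q=G_1^\top$, and $QZ_1=H_1$. In orthonormal bases extending $X_1$ and $Z_1$, the extension theorem gives $\|Q\|_{\rm op}\le\gamma$. For $\bar W=UV^\top+Q$,

$$\bar W^\top\bar X=VU^\top\bar X+P_V^\perp\bar G=\bar G,$$

and similarly $\bar W\bar Z=\bar H$. This proves (7).

Finally, the formula for $Q$ shows that $\bar W=[U,\bar X,\bar H]\,\Xi\,[V,\bar Z,\bar G]^\top$ for a bounded matrix $\Xi$ of fixed size. Hence

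$$W=(nm)^{-1/2}\,[S_rF,H]\,\Xi\,[S_cJ,G^\top]^\top.$$

This matrix is flat by Assumption 1 and the boundedness of $t$. ∎

### C.3 Proof of Lemma 3

**Concentration.** We use two published inequalities for sums of independent centered terms.

- If an $n\times m$ matrix has independent centered entries bounded by $b$, with variances at most $v$, its operator norm exceeds $C\sqrt{(n+m)v}+x$ with probability at most $(n+m)e^{-cx^2/b^2}$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).
- A sum of independent centered symmetric $d\times d$ matrices, each of norm at most $b$ and with total variance of norm at most $v$, has norm exceeding $x$ with probability at most $2d\exp\{-x^2/(2v+2bx/3)\}$ (Tropp, 2012, Theorem 1.4).

Let $\widetilde\Omega_{ij}=\Omega_{ij}/\pi_{ij}$ and $R_{ij}=1-\widetilde\Omega_{ij}$. All bounds in this part hold with probability tending to one. Chernoff's bound shows that every row and column has $O(n\pi)$ observed entries, so the absolute row and column sums of $R$ are $O(n)$. The first inequality gives

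$$\|R\|_{\rm op}\lesssim\sqrt{n/\pi},\qquad\|\Omega\circ\epsilon\|_{\rm op}\lesssim\sigma\sqrt{n\pi}.$$

For the second bound we truncate the errors at $\sigma\log n$ and recenter. With probability tending to one no entry is truncated, and the recentering is smaller than $\sigma$ times any negative power of $n$.

The entries of $P_F$ and $P_J$ are at most $\ell/n$ in absolute value, so $\|\mathcal P_T(e_ie_j^\top)\|_F^2\le\ell/n$. Apply the second inequality to $\sum_{ij}R_{ij}\,\mathcal P_T(e_ie_j^\top)\otimes\mathcal P_T(e_ie_j^\top)$, with $b=v=\ell/(n\pi)$. It gives

$$\|\mathcal P_T(R\circ N)\|_F\le n^{-\alpha/3}\|N\|_F\qquad\text{for all }N\in T.\tag{17}$$

Conditionally on $\Omega$, a sub-Gaussian union bound shows that the entries of $F^\top(\Omega\circ\epsilon)$ and $(\Omega\circ\epsilon)J$ are $O(\ell\sigma\sqrt{n\pi})$. We also have

$$\mathcal P_TN=P_FN+NP_J-P_FNP_J,\qquad \|\mathcal P_TN\|_F\lesssim\|N\|_{\rm op}.$$

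It follows that $\mathcal P_T(\Omega\circ\epsilon)/(\sigma\sqrt{n\pi})$ is flat. The rest of the proof is deterministic.

**Proof of (9).** For $N\in T$, (17) gives

$$\tfrac12\|N\|_F^2\le\langle N,\widetilde\Omega\circ N\rangle\le\pi^{-1}\|\Omega\circ N\|_F^2.$$

Apply this to $N=\mathcal P_T\Delta$ and use the triangle inequality.

**Proof of (8).** We combine a Neumann series, as in Candès and Recht (2009), with a spectral-gap estimate of the kind used by Bhojanapalli and Jain (2014).

A matrix $N$ of rank $k$ is a sum of $k$ terms $uv^\top$ with $\|u\|_\infty\le\|N\|_\infty$ and $\|v\|_\infty\le1$. To see this, choose $k$ columns of maximal volume and apply Cramer's rule. Since $R\circ(uv^\top)=\operatorname{diag}(u)R\operatorname{diag}(v)$, matrices of bounded rank satisfy the first of the bounds

$$\|R\circ N\|_{\rm op}\lesssim\sqrt{n/\pi}\,\|N\|_\infty,\qquad \|\mathcal P_T(R\circ N)\|_\infty\le\ell\,\|N\|_\infty.\tag{18}$$

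The second follows from the bounds on the entries of $P_F$ and $P_J$ and on the absolute row and column sums of $R$.

For flat $N$, put $N_0=N$ and $N_{k+1}=\mathcal P_T(R\circ N_k)$. All these matrices have bounded rank. By (18), $\|N_1\|_F\lesssim\|R\circ N_0\|_{\rm op}=o(1)$. By (17), $\|N_k\|_F\le n^{-(k-1)\alpha/3}$ for $k\ge1$. Telescoping gives

$$N=\sum_{k\ge0}\widetilde\Omega\circ N_k+\mathcal P_T^\perp\sum_{k\ge0}R\circ N_k.\tag{19}$$

For $k\le\lceil6/\alpha\rceil$, iterating (18) gives $\|R\circ N_k\|_{\rm op}\le\ell/\sqrt{n\pi}$. For larger $k$, we use $\|R\circ N_k\|_{\rm op}\le n\|N_k\|_F$, and these terms sum to $O(1/n)$. The second series in (19) therefore has operator norm $O(n^{-\alpha/3})$.

The first series is supported on the observed entries, and

$$\|\widetilde\Omega\circ N_k\|_F^2\le\pi^{-1}\left(\|N_k\|_F^2+|\langle N_k,R\circ N_k\rangle|\right).$$

For $k=0$, the inner product is at most $\|N_0\|_*\|R\circ N_0\|_{\rm op}=o(1)$. For $k\ge1$, it is at most $\|N_k\|_F^2$ by (17). The first series therefore has Frobenius norm $O(\pi^{-1/2})$. Taking the inner product of (19) with $\Delta$ proves (8). ∎
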